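# Frequency Estimation Is Complete for Counting with Almost a Single Shuffled Message

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which workloads of counting queries can be answered accurately in the shuffle model of differential privacy (DP) with $1+o(1)$ messages per user. Luo, Wang and Yi showed that frequency estimation is such a workload, and asked whether any natural problem is not. We prove that on large domains it is essentially the only one. Suppose that $n$ users, each sending $2-\Omega(1)$ messages in expectation, answer a workload with error $\alpha=o(n^{1/4})$. Then, after setting aside $O(n)$ elements, the domain splits into $O(\alpha^2)$ classes such that every query is a union of classes up to $O(\alpha^2)$ elements. We also give a matching protocol with $1+o(1)$ messages. This characterizes the optimal error of every counting workload in the range below $n^{1/4}$, up to polylogarithmic factors in the error and in the number of users. For a fixed family of queries, it yields a dichotomy: the error is either polylogarithmic or $\Omega(n^{1/4})$, and the exponent $1/4$ is best possible.

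## 1 Introduction

### 1.1 Shuffle-DP and the number of messages

Two datasets $D,D'\in X^n$ are *neighbors* if they differ in one record. A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-DP* if all neighbors and all events $\mathcal E$ satisfy
$$\Pr[\mathcal M(D)\in\mathcal E]\le e^{\varepsilon}\Pr[\mathcal M(D')\in\mathcal E]+\delta .$$
In *central-DP*, the mechanism is run by a curator who sees $D$. In *shuffle-DP*, user $i$ applies a local randomizer to its record $x_i$ and obtains a multiset $Y_i$ of messages. The analyzer receives the union of these multisets, and this union must be DP. The *message number* of a protocol is the maximum of $\mathbb E|Y_i|$ over users and inputs. In the introduction, $\varepsilon$ is a constant, $\log(1/\delta)=\Theta(\log n)$, and a tilde hides polylogarithmic factors.

With exactly one message per user, real summation needs error $\Omega(n^{1/6})$ [2], and frequency estimation needs $\tilde\Omega(n^{1/4})$ [12]. Both errors fall to $\tilde O(1)$ at message number $1+o(1)$. Ghazi et al. [14] proved this for real summation. Luo, Wang and Yi [15] proved it for frequency estimation over large domains, and left as their main open problem whether some natural problem fails to reach central-DP accuracy with $1+o(1)$ messages. Behind this lies a broader question: which problems benefit from the $o(1)$ extra messages, and why?

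### 1.2 Counting Queries

A *workload* is a family $Q$ of functions $q:X\to\{0,1\}$, and the answer to $q$ is $q(D)=\sum_i q(x_i)$. Frequency estimation is the workload of all singletons. Marginals, range counts and group-by counts are other examples. A protocol with outputs $\hat q$ has *error* $\alpha$ if
$$\mathbb E\big[(\hat q-q(D))^2\big]\le\alpha^2\qquad\text{for all }D\in X^n,\ q\in Q.$$
Elements on which all queries agree can be merged without changing the problem. We therefore assume that $|X|\ge2$ and that any two elements are separated by some query. The domain is finite unless we say otherwise.

Our characterization combines two quantities. The first is the factorization norm $\gamma_2(A)$ of a matrix $A$. It is the least $r$ for which $A=FG$, where the rows of $F$ have Euclidean norm at most $r$ and the columns of $G$ have norm at most $1$. We write $Q|_S$ for the matrix $(q(x))_{q\in Q,x\in S}$.

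The second measures the distance from frequency estimation. For $C\subseteq X$, let $t(C)$ be the least integer $t\ge1$ such that every query is constant on $C$ apart from at most $t$ elements. The contribution of $C$ to any answer is then determined by the number of users in $C$ and by at most $t(C)$ frequencies.

A *decomposition* is a partition of $X$ into an *exceptional set* $X_0$, possibly empty, and nonempty *classes* $X_1,\dots,X_k$, with $k\ge0$. Define
$$\Phi_Q(a)=\min_{\text{decompositions with }|X_0|\le a}\Big\{\gamma_2(Q|_{X_0})^2+\sum_{j=1}^k t(X_j)\Big\}.$$
This function is nonincreasing in $a$ and is at least $1$.

### 1.3 A Characterization

We prove two bounds for every workload.

1. Every protocol with message number $2-\Omega(1)$ has error
$$\Omega\Big(\min\Big\{\sqrt{\Phi_Q(O(n))},\ n^{1/4}\Big\}\Big)\qquad\text{(Theorem 4.4).}$$
2. For $a=\Theta(n/\log^3n)$, if $\Phi_Q(a)\le a$, then there is a protocol with message number $1+o(1)$ and error
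$$\tilde O\Big(\sqrt{\Phi_Q(a)}\Big)\qquad\text{(Theorem 3.5).}$$

The two bounds evaluate $\Phi_Q$ at arguments that differ by a polylogarithmic factor, which amounts to such a factor in the number of users (Corollary 5.1). The lower bound allows arbitrary analyzers, messages of any length, public randomness and user-specific randomizers. It does not assume robustness to dropouts. The protocol uses private randomness and one common randomizer. Table 1 lists some instances.

| Workload | Central-DP | $1+o(1)$ up to $2-\Omega(1)$ messages |
|---|---|---|
| Frequency estimation | $\tilde O(1)$ | $\tilde O(1)$ [15] |
| Histograms of two attributes with $r$ and $r'$ values, $rr'\le n/\mathrm{polylog}\,n$ | $\tilde O(1)$ | $\tilde O(1)$ |
| The same, with $r\le\sqrt n$ and $rr'\ge Cn$ | $\tilde O(1)$ | $\tilde\Theta(\sqrt r)$ |
| Windows of length $w\le\sqrt n$ in $[B]$, $B\ge Cn$ | $\tilde O(1)$ | $\tilde\Theta(\sqrt w)$ |
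| Prefixes of $[B]$, $B\ge Cn$ | $\tilde O(1)$ | $\Omega(\sqrt{n/\log n})$ |

*Table 1: Optimal error on domains of polynomial size. Here $C$ is a large constant.*

### 1.4 A Dichotomy

Now fix a family of queries on a possibly infinite domain, and let $n$ grow. Call the family *histogram-like* if its domain has a partition into finitely many classes, each with finite $t$. Its queries then come from finitely many fixed sets by adding and removing a bounded number of elements.

Histogram-like families have error $\tilde O(1)$ with $1+o(1)$ messages. We show that **every other family** needs error $\Omega(n^{1/4})$ with $2-\Omega(1)$ messages, already on a subdomain of size $O(n)$ (Theorem 5.2). The sharp transition found in [15] is thus confined to frequency estimation and its immediate variants.

The lower bound passes through decision trees. Error $\alpha$ implies that one user's messages predict any given query with error probability $O(\alpha^2/n)$. They therefore suffice to follow a decision tree of queries for $\Omega(n/\alpha^2)$ steps. Privacy prevents a lone message from identifying one of more than $O(n)$ elements, so all trees of this depth have $O(n)$ leaves. A greedy construction turns this fact into a decomposition whose cost matches the variance of our protocol.

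## 2 Related Work

The shuffle model of DP was formalized in [7], among other works. Protocols with $1+o(1)$ messages are known for counting and small-domain histograms [13], real summation [14], and large-domain frequency estimation and 1-sparse vector summation [15]. Our protocol takes its private hashing and its balls-into-bins theorem from [15]. Noise messages that cancel at the analyzer appear in [13, 14], and fake users in [9]. Privately releasing the answers on a random auxiliary dataset, and then subtracting them, adapts the reduction to data-independent noise of Bhaskara et al. [4].

Without a limit on messages, shuffling can securely compute every function [5]. With a limit, particular problems are known to be hard. Chen et al. [6] treat selection and parity learning, and Asi et al. [1] treat unbiased mean estimation in high dimension. Cheu and Ullman [8] prove lower bounds for robust protocols. These results do not classify workloads. The last step of Lemma 4.1, which tries every candidate for the target's messages, follows [6, 1]. Its first step, which charges the total variance to individual users, is in the spirit of [2].

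The number of leaves of a decision tree of given depth is the dual thicket shatter function of Bhaskar [3]. Feldman and Xiao [11] related such trees to one-way communication and private learning. The first phase of Lemma 4.2 resembles the splitting arguments for stable graphs [16].

In central-DP and local-DP, the error of a workload is approximately characterized by factorization norms [17, 18]. Lemma 4.3 is a version of the central lower bound. It borrows from [18] the idea of reading a factorization off a covariance matrix. We know of no earlier characterization for shuffle-DP with $1+o(1)$ messages.

## 3 The Protocol

Throughout this section, $0<\varepsilon\le1$, $0<\delta<1$ and $\ell=\ln(6/\delta)$. Using a block-diagonal right factor shows that matrices placed side by side satisfy
$$\gamma_2([A\ \ B])^2\le\gamma_2(A)^2+\gamma_2(B)^2.\tag{1}$$

### 3.1 Balls-into-bins with a correction

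There are $m$ bins, and the input is a set of $s$ *special* bins. One *real* ball goes into a uniformly random special bin. Independently, $T$ *noisy* balls go into uniformly random bins. Let $\mathcal U$ be the multiset of the $T+1$ positions. Every two inputs are neighbors.

**Theorem 3.1** ([15, Section 3.1]). *For $0<\varepsilon'\le3$ and $0<\delta'<1$, the multiset $\mathcal U$ is $(\varepsilon',\delta')$-DP whenever $T\ge\frac{32\ln(2/\delta')}{\varepsilon'^2}\cdot\frac ms$.*

A query may involve many bins, so the noisy balls can add a large variance. To cancel it, we also release an approximate sum of their contributions. Give each bin $y$ a fixed vector $G_y$ of norm at most $1$, and define the *correction*
$$\mathbf v=\sum_{\text{noisy balls }y}G_y+\mathcal N(0,\sigma^2I),\qquad\sigma^2=32\ell/\varepsilon^2.$$

**Lemma 3.2.** *If $T\ge128\ell m/(\varepsilon^2s)$, then the pair $(\mathcal U,\mathbf v)$ is $(\varepsilon,2\delta/3)$-DP.*

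*Proof.* By Theorem 3.1, $\mathcal U$ is $(\varepsilon/2,\delta/3)$-DP. Condition on $\mathcal U=U$. Whatever the input, the noisy balls are $U$ with one ball deleted. Hence $\mathbf v$ is a mixture of the Gaussians
$$\mathcal N\Big(\sum_{y'\in U}G_{y'}-G_y,\ \sigma^2I\Big),\qquad y\in U.$$
If $U$ is impossible under an input, take an arbitrary such mixture as the conditional law.

For $\varepsilon'<1$, Gaussians with covariance $\sigma^2I$ and means at distance $\Delta$ are $(\varepsilon',\delta')$-indistinguishable if $\sigma^2>2\Delta^2\ln(1.25/\delta')/\varepsilon'^2$ [10, Theorem A.1]. Here $\Delta\le2$. So any two of the Gaussians above are $(\varepsilon/2,\delta/3)$-indistinguishable, and hence so are any two mixtures of them.

Fix an event and two inputs $S,S'$. Let $f(U)$ and $f'(U)$ be the conditional probabilities of the event under these inputs. We have shown that $f\le\min\{1,e^{\varepsilon/2}f'\}+\delta/3$. The minimum takes values in $[0,1]$, so the privacy of $\mathcal U$ gives
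$$\mathbb E_S f(\mathcal U)\le e^{\varepsilon/2}\,\mathbb E_{S'}\min\{1,e^{\varepsilon/2}f'(\mathcal U)\}+\frac{2\delta}3\le e^{\varepsilon}\,\mathbb E_{S'}f'(\mathcal U)+\frac{2\delta}3.\qquad\square$$

### 3.2 Local randomizer

Let $0<\rho\le1$ be the budget for extra messages, and set
$$a=\frac{\rho\varepsilon^2n}{650\,\ell^2},\qquad\Phi=\Phi_Q(a).$$
Assume $\Phi\le a$. This implies $a\ge1$, and so $\ell\le n$. Fix a decomposition that attains $\Phi$, and write $t_j=t(X_j)$ and $K=\sum_jt_j\le\Phi$.

*Labels.* The *label* of an element of $X_0$ is the element itself. The label of an element of $X_j$ is the symbol $j$. Let $\Lambda$ be the set of labels. Define $A\in\{0,1\}^{Q\times\Lambda}$ by setting $A_{q,x}=q(x)$ for $x\in X_0$, and letting $A_{q,j}$ be a majority value of $q$ on $X_j$. A single $0/1$ column has $\gamma_2$ at most $1$, so (1) gives
$$\gamma_2(A)^2\le\gamma_2(Q|_{X_0})^2+k\le\Phi.$$
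Write $A=FG$, with rows $\|F_q\|^2\le\Phi$ and columns $\|G_\lambda\|\le1$. By projecting onto the span of the columns of $G$, we may take the inner dimension to be at most $|\Lambda|$.

*Slots.* Each element of $X_0$ gets its own *slot*. Class $j$ gets the slots $(j,w)$ for $0\le w<b_j$, where $b_j$ is the least power of two that is at least $2at_j/K$. Thus $2\le b_j<4at_j/K$, and the total number $b$ of slots satisfies $|\Lambda|\le b\le5a$.

Let $\mathcal H$ be a 3-wise independent family of hash functions on $X$ whose range size is a power of two, no smaller than any $b_j$. Polynomials of degree at most two over a binary field will do. Write $h_j(x)=h(x)\bmod b_j$. Define $\mathrm{slot}_h(x)=x$ for $x\in X_0$, and $\mathrm{slot}_h(x)=(j,h_j(x))$ for $x\in X_j$.

A *ball* $y$ is a pair consisting of a function in $\mathcal H$ and a slot. It inherits a label $\lambda(y)$ from its slot. Set $T=\lceil128\ell b/\varepsilon^2\rceil$.

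> **Algorithm 1: Local randomizer $\mathcal R$**, on input $x$
> 1. Draw $h\in\mathcal H$ uniformly and send the real ball $(h,\mathrm{slot}_h(x))$.
> 2. With probability $\ell/n$, also act as a *dealer*:
>    - Send $T$ independent uniformly random balls $y_1,\dots,y_T$.
>    - Draw $\mathbf v=\sum_{i\le T}G_{\lambda(y_i)}+\mathcal N(0,\sigma^2I)$. Send each coordinate, with its index, as a separate message.

A dealer sends at most $T+b\le650\ell a/\varepsilon^2$ extra messages. The message number is therefore at most $1+\rho$.

**Lemma 3.3 (Privacy of $\mathcal R$).** *The shuffled messages are $(\varepsilon,\delta)$-DP.*

*Proof.* The set of dealers is independent of the data, and it is empty with probability at most $e^{-\ell}=\delta/6$. Condition on a nonempty set and choose one dealer from it.

Let two datasets differ at user $i$. The real ball of user $i$, together with the chosen dealer's noisy balls and correction, forms the mechanism of Lemma 3.2. It has $m=|\mathcal H|b$ bins. The special bins of an input $x$ are the $s=|\mathcal H|$ pairs $(h,\mathrm{slot}_h(x))$.

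All remaining messages are independent of these and have the same law under both datasets. Adding them is post-processing. The final value of the additive parameter is $2\delta/3+\delta/6\le\delta$. $\square$

### 3.3 Analyzer

The labels account for the majority value of $q$ on each class. The hash values account for the elements that deviate from it. For a ball $y=(h,(j,w))$, define
$$\psi_q(y)=\sum_{z\in X_j}\big(q(z)-A_{q,j}\big)\,\frac{b_j\,\mathbb I[h_j(z)=w]-1}{b_j-1}.\tag{2}$$
At most $t_j$ of the coefficients $q(z)-A_{q,j}$ are nonzero, and these equal $\pm1$. If the slot of $y$ lies in $X_0$, set $\psi_q(y)=0$.

> **Algorithm 2: Analyzer $\mathcal A$**, on query $q$
> 1. Add up the correction messages coordinate by coordinate to obtain $\bar{\mathbf v}$.
> 2. Return $\hat q=\sum_{\text{balls }y}\big(A_{q,\lambda(y)}+\psi_q(y)\big)-\langle F_q,\bar{\mathbf v}\rangle$.

**Lemma 3.4 (Accuracy of $\mathcal A$).** *The estimate $\hat q$ is unbiased, with variance at most $1332\,\ell^2\Phi/(\rho\varepsilon^2)$.*

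*Proof.* The real ball of $x\in X_0$ contributes exactly $q(x)$. For the real ball of $x\in X_j$, the term $z=x$ of (2) equals $q(x)-A_{q,j}$. By 3-wise independence, the fractions with $z\ne x$ are pairwise independent, with mean $0$ and variance $1/(b_j-1)$. The ball therefore contributes $q(x)$ in expectation, with variance at most
$$\frac{t_j}{b_j-1}\le\frac{2t_j}{b_j}\le\frac Ka.$$

For a noisy ball with label $j$, the value $w$ is uniform and independent of $h$. All fractions in (2) are then centered and pairwise independent, with the same variance as before. So $\psi_q(y)$ has mean $0$ and variance at most $K/a$. For every noisy ball, the term $A_{q,\lambda(y)}=\langle F_q,G_{\lambda(y)}\rangle$ cancels against the correction. Each dealer leaves behind a centered Gaussian of variance at most $\sigma^2\Phi$.

Conditioned on a set of $J$ dealers, $\hat q-q(D)$ is thus a sum of independent centered variables, with total variance at most $(n+JT)K/a+J\sigma^2\Phi$. Since $\mathbb EJ=\ell$ and $\ell T\le\rho n\le n$,
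$$\mathbb E(\hat q-q(D))^2\le\frac{2n\Phi}a+\frac{32\ell^2\Phi}{\varepsilon^2}=\Big(\frac{1300}\rho+32\Big)\frac{\ell^2\Phi}{\varepsilon^2}.\qquad\square$$

Combining the two lemmas gives the upper bound.

**Theorem 3.5.** *Let $0<\varepsilon,\rho\le1$, $0<\delta<1$, $\ell=\ln(6/\delta)$ and $a=\rho\varepsilon^2n/(650\ell^2)$. Every workload with $\Phi_Q(a)\le a$ has a private-coin $(\varepsilon,\delta)$-shuffle-DP protocol with message number at most $1+\rho$ and error at most*
$$\frac{37\,\ell}{\varepsilon\sqrt\rho}\sqrt{\Phi_Q(a)}.$$

*Remark 1 (message size).* A ball has $O(\log|X|+\log n)$ bits. Rounding the corrections to multiples of $1/b$ is post-processing, and moves an answer by at most $\sqrt\Phi$ per dealer. This changes only the constant in the theorem.

*Remark 2 (maximum error).* The error measure in [15] is the maximum over all queries, with failure probability $\beta$. To obtain such a guarantee, make $\mathcal H$ $(2+\max_jt_j)$-wise independent, at the price of longer messages. Given the dealers and all labels, the error is then a Gaussian plus independent centered terms of absolute value at most $1$. There are $O(\ell+\log(1/\beta))$ dealers except with probability $\beta/2$. Bernstein's inequality and a union bound now give maximum error $O(\log(2|Q|/\beta))$ times the bound above.

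Conversely, clip all answers to $[0,n]$. Maximum error $\alpha$ with $\beta\le n^{-2}$ then implies error $\sqrt{\alpha^2+1}$ in our sense, so our lower bounds cover this measure too.

## 4 The Lower Bound

We now let user $i$ run its own randomizer $\mathcal R_i(\omega,x_i)$, where $\omega$ is a public random string that belongs to the analyzer's view. Fix $0<\eta\le1$, $\varepsilon>0$ and $\delta\le\eta/8$. Let $\mathcal P$ be an $(\varepsilon,\delta)$-shuffle-DP protocol for $Q$ with message number at most $2-\eta$ and error $\alpha$. Set
$$L=12e^{\varepsilon}n/\eta.$$

### 4.1 Identifiable sets

A *decision tree* has a query of $Q$ at each internal node, and routes an element left or right according to the value of that query. A set $S\subseteq X$ is *$d$-identifiable* if some tree of depth at most $d$ routes its elements to distinct leaves. Subsets of a $d$-identifiable set are $d$-identifiable.

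**Lemma 4.1.** *If $16\alpha^2d\le\eta n$, then every $d$-identifiable set has at most $L$ elements.*

*Proof.* Fix a nonempty such set $S$ and its tree. Let $S_v$ be the set of elements of $S$ that pass through node $v$, and let $q_v$ be the query at $v$. Contract the nodes at which one side receives no element of $S$, so that the leaves correspond exactly to $S$. For a uniformly random user $I$, define the *signal* of $x$ as
$$Z(x)=(\omega,I,\mathcal R_I(\omega,x)).$$

*Step 1: the signal predicts one query.* Fix an internal node $v$, and draw all $n$ inputs independently and uniformly from $S_v$. Reveal $\omega$ and each multiset $Y_i$ together with its sender. The inputs remain independent under this conditioning, and the analyzer's output carries no further information about them. Put $p_i=\Pr[q_v(x_i)=1\mid\omega,Y_i]$. No estimator has mean squared error below the expected conditional variance, so
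$$\sum_{i=1}^n\mathbb E[p_i(1-p_i)]\le\alpha^2.$$
Let $g_v(\omega,i,Y_i)=\mathbb I[p_i\ge1/2]$, extended arbitrarily to all signals. Since $\min\{p,1-p\}\le2p(1-p)$, averaging over $i$ gives
$$\Pr_{x\sim S_v}\big[g_v(Z(x))\ne q_v(x)\big]\le2\alpha^2/n.\tag{3}$$

*Step 2: the signal identifies the element.* Given a signal $Z$, walk down the tree using $g_v(Z)$ at each node $v$. Let $g(Z)\in S$ be the element at the leaf reached. If $g(Z(x))\ne x$, then some predictor on the true path of $x$ is wrong. Each path has at most $d$ internal nodes, so $\sum_v|S_v|\le d|S|$, where the sum is over internal nodes. By (3) and a union bound,
$$\Pr_{x\sim S}[g(Z(x))\ne x]\le\sum_v\frac{|S_v|}{|S|}\cdot\frac{2\alpha^2}n\le\frac{2\alpha^2d}n\le\frac\eta8.\tag{4}$$

*Step 3: a short list contains the element.* From a view and an index $i$, compute the list
$$\mathcal L_i=\{g(\omega,i,\varnothing)\}\cup\{g(\omega,i,\{y\}):y\text{ is a received message}\}.$$
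Let $D_0$ be any fixed dataset, and let $D_{i,x}$ be $D_0$ with its $i$-th record replaced by $x$.

By Markov's inequality, every user sends at most one message with probability at least $\eta/2$. If user $i$ does so, and $g$ decodes its signal correctly, then its input is in $\mathcal L_i$. For uniform $i$ and uniform $x\in S$, inequality (4) therefore gives
$$\mathbb E_{i,x}\Pr_{D_{i,x}}[x\in\mathcal L_i]\ge\frac\eta2-\frac\eta8.$$
Under $D_0$, the list does not depend on $x$ and has expected size at most $1+2n\le3n$. Hence $\mathbb E_{i,x}\Pr_{D_0}[x\in\mathcal L_i]\le3n/|S|$. Applying DP to each pair $D_{i,x},D_0$ and averaging, we obtain
$$\frac{3\eta}8\le e^\varepsilon\frac{3n}{|S|}+\frac\eta8.$$
This rearranges to $|S|\le L$. $\square$

### 4.2 From trees to decompositions

The next lemma is purely combinatorial, and it also holds for infinite domains.

**Lemma 4.2.** *Let $u$ be a positive integer with $u^2>L$. If every $3u$-identifiable set has at most $L$ elements, then there is a decomposition with*
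$$|X_0|\le L\qquad\text{and}\qquad\sum_jt(X_j)\le L/u.$$

*Proof.* We grow one tree, and view each leaf as the set of elements routed to it. Any two elements are separated by a query. So a leaf with at least $r$ elements can be divided into $r$ nonempty leaves by $r-1$ splits. In particular, if $|X|<u$, then $X$ is $3u$-identifiable and we can take $X_0=X$. Assume $|X|\ge u$.

*Phase 1: splitting.* Start with the single leaf $X$. While there are fewer than $u$ leaves and some query divides a leaf into two parts of at least $u$ elements each, perform that split.

Suppose that we reach $u$ leaves. Dividing each into $u$ nonempty leaves would give depth at most $2u$ and $u^2>L$ nonempty leaves, contrary to the hypothesis. The phase therefore stops with fewer than $u$ leaves, at depth less than $u$. On each such leaf $P$, every query has a side with fewer than $u$ elements. The same holds on every subset of $P$.

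*Phase 2: peeling.* Start with $X_0=\varnothing$. For each leaf $P$ from Phase 1, put $C=P$ and perform the following step $u$ times, stopping early if $|C|=1$:

> Split $C$ by a query whose smaller side is as large as possible. This side has exactly $t(C)$ elements, where $1\le t(C)<u$. Divide it into singleton leaves and add its elements to $X_0$. Replace $C$ by the other side.

If the final $C$ is a singleton, add it to $X_0$. Otherwise, declare it a class.

The resulting tree has depth at most $3u$, and every element of $X_0$ has its own leaf. Hence $|X_0|\le L$.

Now let $C\subseteq P$ be a class. All $u$ steps were performed on $P$. Passing to a subset cannot increase $t$, so each step removed at least $t(C)$ elements. Thus $u\,t(C)\le|X_0\cap P|$. Summing over the classes gives $u\sum_jt(X_j)\le|X_0|\le L$. $\square$

### 4.3 The exceptional set

It remains to bound the cost of $X_0$. This step uses only that the output of $\mathcal P$ is DP.

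**Lemma 4.3.** *We have $\alpha>0$, and every $S\subseteq X$ satisfies $\gamma_2(Q|_S)^2\le32e^\varepsilon\alpha^2\lceil|S|/n\rceil$.*

*Proof.* By (1), it suffices to treat $1\le|S|\le n$. Fix $x^*\in X$ and draw $\xi\in\{0,1\}^S$ uniformly. Assign a different user to each $x\in S$. That user holds $x$ if $\xi_x=1$, and holds $x^*$ otherwise. All other users hold $x^*$. Then
$$q(D)=nq(x^*)+\langle M_q,\xi\rangle,\qquad\text{where }M_{q,x}=q(x)-q(x^*).$$
Let $O$ be the output of $\mathcal P$, and put $\Sigma=\mathbb E\,\mathrm{Cov}(\xi\mid O)$. Accuracy implies
$$M_q^{\mathsf T}\Sigma M_q\le\alpha^2\qquad\text{for every }q.\tag{5}$$

Fix $x$ and the other bits $\xi_{-x}$. By DP, the two error probabilities $\beta_0,\beta_1$ of any test for $\xi_x$ based on $O$ satisfy $1-\beta_1\le e^\varepsilon\beta_0+\delta$. Since $\delta\le1/2$, their average is at least $e^{-\varepsilon}/4$. Apply this to the Bayes test, and use $p(1-p)\ge\frac12\min\{p,1-p\}$. This gives
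$$\mathbb E\,\mathrm{Var}(\xi_x\mid O,\xi_{-x})\ge\kappa:=e^{-\varepsilon}/8.$$
Further conditioning cannot increase an expected variance. So for every vector $z$ and every $x\in S$,
$$z^{\mathsf T}\Sigma z\ge\mathbb E\,\mathrm{Var}(\langle z,\xi\rangle\mid O,\xi_{-x})\ge\kappa z_x^2.\tag{6}$$

In particular, $\Sigma$ is positive definite. Taking $z=\Sigma^{-1}e_x$ in (6) yields $(\Sigma^{-1})_{xx}\le1/\kappa$. Consider the factorization $M=(M\Sigma^{1/2})\,\Sigma^{-1/2}$. By (5), the rows of the left factor have norm at most $\alpha$. The columns of the right factor have norm at most $\kappa^{-1/2}$. Hence $\gamma_2(M)\le\alpha/\sqrt\kappa$.

Applying (5) and (6) to a singleton $S=\{x\}$ with $x\ne x^*$, and a query separating the two, shows that $\alpha/\sqrt\kappa\ge1$. Finally, $Q|_S-M$ has identical $0/1$ columns, so its $\gamma_2$ norm is at most $1$. The triangle inequality gives $\gamma_2(Q|_S)\le2\alpha/\sqrt\kappa$, which is the claim. $\square$

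**Theorem 4.4.** *Let $0<\eta\le1$ and $\delta\le\eta/8$. Every $(\varepsilon,\delta)$-shuffle-DP protocol for $Q$ with message number at most $2-\eta$ has error*
$$\alpha\ge\frac{\eta}{40e^\varepsilon}\,\min\Big\{\sqrt{\Phi_Q(12e^\varepsilon n/\eta)},\ n^{1/4}\Big\}.$$

*Proof.* Put $u=\lfloor\eta n/(48\alpha^2)\rfloor$. If $u^2\le L$, then $\eta n/(48\alpha^2)<\sqrt L+1\le2\sqrt L$. In this case
$$\alpha^2>\frac{\eta n}{96\sqrt L}\ge\frac{\eta^2\sqrt n}{1600e^{2\varepsilon}}.$$

Otherwise $u\ge1$, and so $u\ge\eta n/(96\alpha^2)$. Lemma 4.1 with $d=3u$ verifies the hypothesis of Lemma 4.2. We obtain a decomposition with $|X_0|\le L$ and
$$\sum_jt(X_j)\le L/u\le1152e^\varepsilon\alpha^2/\eta^2.$$
Since $\lceil L/n\rceil\le13e^\varepsilon/\eta$, Lemma 4.3 gives $\gamma_2(Q|_{X_0})^2\le416e^{2\varepsilon}\alpha^2/\eta$. Adding the two bounds, $\Phi_Q(L)\le1600e^{2\varepsilon}\alpha^2/\eta^2$. $\square$

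## 5 Completeness of Frequency Estimation

In this section, $\varepsilon,\eta\in(0,1]$ are constants and $0<\delta\le\eta/8$. We first compare the protocol of Section 3 directly with an arbitrary protocol.

**Corollary 5.1.** *There are constants $c,C>0$ with the following property. Suppose that an $(\varepsilon,\delta)$-shuffle-DP protocol with $n$ users and message number $2-\eta$ answers $Q$ with error $\alpha\le cn^{1/4}$. Then, for every $\rho\in(0,1]$ and every number of users $N\ge Cn\ell^2/\rho$, the protocol of Section 3 answers $Q$ with message number $1+\rho$ and error $O(\alpha\ell/\sqrt\rho)$.*

*Proof.* For $c<\eta/(40e^\varepsilon)$, Theorem 4.4 gives $\Phi_Q(L)=O(\alpha^2)$ and $\Phi_Q(L)<\sqrt n\le L$. For large $C$, the value of $a$ for $N$ users is at least $L$. Hence $\Phi_Q(a)\le\Phi_Q(L)\le a$, and Theorem 3.5 applies. $\square$

For $\rho=1/\log n$ and $\delta=n^{-\Theta(1)}$, the losses are $O(\log^3n)$ in the number of users and $O(\log^{3/2}n)$ in the error. Up to these factors, and in this range of errors, $1.99$ messages are no better than $1+o(1)$.

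**Theorem 5.2 (Dichotomy).** *Let $Q$ be a fixed family of counting queries on a finite or infinite domain.*

1. *If $Q$ is histogram-like, then on every finite subdomain it has a protocol with message number $1+\rho$ and error $O(\ell/\sqrt\rho)$, for all $\rho\in(0,1]$ and $n\ge C\ell^2/\rho$. The constants depend only on $Q$ and $\varepsilon$.*
2. *Otherwise, for every $n$ there is a subdomain of size $O(n)$ on which every protocol with message number $2-\eta$ has error $\Omega(n^{1/4})$. The constants do not depend on $Q$.*

*Proof.* (1) Restrict the classes to the subdomain and take $X_0=\varnothing$. This bounds $\Phi$ by a constant, so Theorem 3.5 applies.

(2) Put $u=\lfloor\sqrt L\rfloor+1$. Suppose that every $3u$-identifiable set had at most $L$ elements. Lemma 4.2 would give a finite $X_0$ and finitely many classes with finite $t$. Making each element of $X_0$ a class of its own would show that $Q$ is histogram-like.

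So there is a $3u$-identifiable set $S$ with $|S|=\lfloor L\rfloor+1$. Lemma 4.1, applied on the domain $S$, gives $48\alpha^2u>\eta n$. As $u=O(\sqrt n)$, this means $\alpha=\Omega(n^{1/4})$. $\square$

### 5.1 Examples

We now derive the last column of Table 1, with $\rho=1/\log n$ and $\log(1/\delta)=\Theta(\log n)$. By Lemma 4.1, a $d$-identifiable set with more than $L$ elements forces error $\Omega(\sqrt{n/d})$.

*Two histograms.* Let $X=[r]\times[r']$, with one query for each value of each attribute. Every element satisfies two queries, so $\gamma_2(Q|_X)^2\le2$. If $rr'\le a$, taking $X_0=X$ gives error $\tilde O(1)$.

Now let $r\le\sqrt n$ and $rr'\ge Cn$. The $r$ classes $\{i\}\times[r']$ each have $t=1$, which gives error $\tilde O(\sqrt r)$. Conversely, keep only $\lceil(L+1)/r\rceil$ values of the second attribute. Testing the values of each attribute in turn identifies more than $L$ elements in depth $O(r+n/r)=O(n/r)$. The error is therefore $\Omega(\sqrt r)$.

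*Windows.* The queries are the intervals of length $w\le\sqrt n$, intersected with $[B]$. The single class $[B]$ has $t\le w$, which gives error $\tilde O(\sqrt w)$. Conversely, test $\lceil(L+1)/w\rceil$ disjoint windows in turn, and then use binary search inside the window found. The depth is $O(n/w)$, so the error is $\Omega(\sqrt w)$.

*Prefixes.* Binary search identifies more than $L$ elements in depth $O(\log n)$.

### 5.2 The exponent 1/4 is best possible

Consider two histograms when both attributes have infinitely many values. The example above gives error $\Omega(n^{1/4})$, so this family is not histogram-like. Yet error $\tilde O(n^{1/4})$ is achievable on every finite subdomain.

Let $b$ be a power of two in $(\sqrt a/2,\sqrt a]$. A user holding $(x,x')$ independently draws two functions $h,h'$ from a pairwise independent family with range $[b]$. It sends the single ball $(h,h',h(x),h'(x'))$. Here $m/s=b^2\le a$. Dealers send noisy balls as in Algorithm 1, without corrections. By Theorem 3.1 and the argument of Lemma 3.3, this is private with message number at most $1+\rho$.

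To count a value $z$ of the first attribute, add up $(b\,\mathbb I[h(z)=w]-1)/(b-1)$ over all balls $(h,h',w,w')$. As in Lemma 3.4, the sum is unbiased, with variance at most $2n/(b-1)=\tilde O(\sqrt n)$. The second attribute is handled in the same way. So the exponent in Theorem 5.2 cannot be raised.

## 6 Open Problems

Our characterization covers errors below $n^{1/4}$. Lemma 4.1 still gives lower bounds above that level, but we have no matching protocol for general workloads. Which exponents between $1/4$ and $1/2$ occur?

Three further questions remain. (1) Is there a complete problem for $m+o(1)$ messages when $m\ge2$? (2) What replaces $\Phi_Q$ for real-valued queries, or for protocols with several rounds? (3) Our message bound holds in expectation, and a few dealers send all the noise. Can Theorem 3.5 be matched when every user sends only polylogarithmically many messages in the worst case?
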